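# THE INVERSE k-MAX PROBLEM ON DISJOINT PATHS AND ARBORESCENCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse $k$-max problem asks for a cheapest change of weights after which a prescribed feasible set has the smallest $k^{th}$ largest weight. We study it when the feasible sets are the unions of $\ell$ arc-disjoint paths between two given vertices, or of $\ell$ arc-disjoint spanning arborescences with a given root, in a digraph with $n$ arcs. Costs are measured by the weighted $l_1$ norm or the weighted sum-type Hamming distance. For every fixed $\ell$ we give a polynomial-time approximation scheme, with $k$ being part of the input. We also give an exact algorithm with running time $n^{O(\ell+\Delta)}$, where $\Delta\le k$ is the amount by which the optimality criterion is violated. Already for two paths in an acyclic digraph the problem is strongly NP-hard, has no efficient approximation scheme unless FPT = W[1], and admits no exponent $o(\Delta)$ under the Exponential Time Hypothesis.

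**Keywords:** Inverse optimization, $k$-max, disjoint paths, arborescence, transversal, approximation scheme.

**MSC:** 90C27, 90C35, 68W25.

## 1. INTRODUCTION

In inverse combinatorial optimization a feasible solution is fixed in advance, and the data are to be changed as cheaply as possible so that this solution becomes optimal; see the survey of Heuberger [1]. The subject began with shortest paths in the work of Burton and Toint [2]. For sum objectives it now covers structures as general as matroid intersection [3]. For the bottleneck objective, polynomial algorithms are known for paths and spanning trees; see Yang and Zhang [4] and Liu and Yao [5].

The $k$-max objective of Gorski and Ruzika [6] evaluates a solution by its $k^{th}$ largest weight. It covers the bottleneck, the median and all other ranks. Its inverse problem was introduced by Nhan, Nguyen, Hung and Toan [7]. Three facts motivate the present work.

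1. In [7] the feasible sets are listed in the input, and the algorithms require the competing sets to be disjoint. The feasible sets of a network problem overlap and are exponentially many. Algorithms for such families were left there as an open direction.

2. The core of the problem is to find a cheapest set that meets every feasible set at least $k$ times. Such sets are called $k$-transversals [8, 9]. For a single path this is the disjoint cuts problem solved by Wagner [10]. For spanning trees it is the minimum $(k+1)$-cut problem, where the ratio 2 of Saran and Vazirani [11] is best possible under the Small Set Expansion Hypothesis [12].

3. For arborescences, and for networks built from several disjoint routes, earlier work deals mainly with meeting the solutions once. Bernáth and Pap found a cheapest set meeting all optimal arborescences [13]. In [14] they did so for all unions of a fixed number of arborescences, using an algorithm for a fixed number of disjoint vertex sets of least total in-degree. Bernáth and Király [15] treated the optimal such unions with unit costs. We know of no earlier approximation scheme for $k$-transversals of these families.

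Our main result, Theorem 9, concerns $\ell$ disjoint paths and $\ell$ disjoint arborescences. For every fixed $\ell$ and unrestricted $k$, the inverse $k$-max problem has a polynomial-time approximation scheme. It is also solvable exactly in polynomial time when, in addition, the prescribed solution violates the optimality criterion by a bounded amount. Corollary 3 gives corresponding lower bounds under standard complexity assumptions. In particular, Wagner's polynomial case does not extend to two paths unless P = NP.

The scheme depends on the multiplier $\lambda$ of a linear relaxation. If $\lambda$ is small compared with the optimum, rounding loses little. If it is large, the constraint on the rank can be replaced by a congruence with a small modulus, and the problem is solved exactly. Several ingredients come from earlier work. Merging two Lagrangian solutions along a forest was used by Mestre [16] for partial cover. Looking in a packing for a solution that meets the optimum in few elements is the approach of [17, 18] to minimum $k$-cut. We also use the weight splitting of Frank [19] and the algorithm of Nägele, Sudakov and Zenklusen [20], with an encoding by level sets as in [21].

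Section 2 states the problem, reduces it to transversals and proves the lower bounds. Section 3 develops the algorithms and discusses related families.

## 2. PROBLEM SETTING AND COMPLEXITY

Let $E$ be a set of $n$ elements with positive weights $w$, and let $\mathcal F$ be a family of subsets of $E$. We write $K(F)$ for the $k^{th}$ largest weight in $F$, and put $K(F)=0$ if $|F|<k$. A set $F_0\in\mathcal F$ with $|F_0|\ge k$ is prescribed. The inverse $k$-max problem asks for weights $\widetilde w$, with $k$-max function $\widetilde K$, such that:

i) $\widetilde K(F_0)\le\widetilde K(F)$ for all $F\in\mathcal F$;

ii) $\underline w(e)\le\widetilde w(e)\le\overline w(e)$ for all $e$, where $0<\underline w\le w\le\overline w$ are given;

iii) the sum of $\alpha(e)|\widetilde w(e)-w(e)|+\beta(e)$ over the changed elements is minimum.

Here $\alpha,\beta\ge0$. The choice $\beta=0$ gives the model of [7], and $\alpha=0$ gives the Hamming distance. All data are rational, and running times omit a factor polynomial in their encoding length.

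Let $G=(V,E)$ be a digraph, possibly with parallel arcs, and let $r,r'\in V$. An *$\ell$-path* is the union of $\ell$ arc-disjoint paths from $r$ to $r'$. An *$\ell$-arborescence* is the union of $\ell$ arc-disjoint spanning arborescences rooted at $r$.

For $H\subseteq E$ let $\chi_H$ be its incidence vector, and put
$$\tau(H):=\min_{F\in\mathcal F}|H\cap F|.$$
We call $H$ a *$k$-transversal* if $\tau(H)\ge k$. The criterion of [7] says that $F_0$ is optimal exactly when
$$\Delta:=k-\tau(\{e:w(e)\ge K(F_0)\})$$
is at most zero. We therefore assume $1\le\Delta\le k$.

For $t>0$, let $c_t^-(e)$ and $c_t^+(e)$ be the least costs of achieving $\widetilde w(e)\le t$ and $\widetilde w(e)\ge t$, respectively. Such a cost is $0$ if $w(e)$ already satisfies the inequality, $\infty$ if the bounds forbid it, and $\alpha(e)|t-w(e)|+\beta(e)$ otherwise. Define
$$\Phi(t):=\min\{c_t^-(R):R\subseteq F_0,\ |R|=|F_0|-k+1\}+\min\{c_t^+(H):\tau(H)\ge k\}.$$
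Let $\mathcal B$ consist of those numbers $\underline w(e),w(e),\overline w(e)$ that do not exceed $K(F_0)$.

**Theorem 1.** *For any family $\mathcal F$, the optimal cost is $\min_{t\in\mathcal B}\Phi(t)$, where $\infty$ means infeasibility. Any $t,R,H$ as above with finite $c_t^-(R)+c_t^+(H)$ yield a feasible modification of that cost.*

*Proof.* Given $t,R,H$, move to $t$ the weights in $R$ above $t$ and the weights in $H$ below $t$. All weights in $R$ are then at most $t$, and all weights in $H$ are at least $t$. Hence $\widetilde K(F_0)\le t\le\widetilde K(F)$ for every $F$.

Conversely, let $\widetilde w$ be feasible and put $t:=\widetilde K(F_0)$. Let $R$ consist of the $|F_0|-k+1$ lightest elements of $F_0$ under $\widetilde w$, and let $H:=\{e:\widetilde w(e)\ge t\}$. Then $H$ is a $k$-transversal. No element has both $c_t^-(e)>0$ and $c_t^+(e)>0$, so $\widetilde w$ costs at least $c_t^-(R)+c_t^+(H)\ge\Phi(t)$.

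It remains to move $t$ into $\mathcal B$. If $t\ge K(F_0)$, then $\Phi(K(F_0))\le\Phi(t)$, because the first term vanishes at $K(F_0)$ and the second is nondecreasing. Otherwise, if $t\notin\mathcal B$, it lies between two consecutive points of $\mathcal B$. On this open interval $c_t^-(R)+c_t^+(H)$ is affine in $t$, and its values at the ends do not exceed its limits. One of the ends is thus at least as good as $t$. $\square$

The first term of $\Phi(t)$ is found by sorting. Hence an exact or approximate algorithm for cheapest $k$-transversals, called at most $3n$ times, gives the same guarantee for the inverse problem. In each call the elements of cost zero form a $(k-\Delta)$-transversal.

We examine all of $\mathcal B$ because $\Phi$ need not be convex, contrary to [7, Proposition 6]. For example, take $k=1$ and loose bounds. Let $F_0$ have weights $10,1$ with $\alpha=1,1$, and let a disjoint competitor have weights $2,1$ with $\alpha=3,1$. For $\beta=0$ we get $\Phi(2)=8$ and $\Phi(2.5)=\Phi(3)=9$.

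For the lower bounds we use the minimum union problem (MU). Given sets $A_1,\dots,A_m$ with union $\Omega$ and positive integers $q\le m$ and $d$, it asks whether some $q$ of the sets have at most $d$ elements in their union.

**Theorem 2.** *From an instance of (MU) one can construct in polynomial time an inverse $k$-max instance with $\Delta=q$ and an integer optimum, which is at most $q(d+1)+d$ exactly when the answer to (MU) is 'yes'. This holds for 2-paths in acyclic digraphs and for 1-arborescences, under either the $l_1$ norm or the Hamming distance.*

*Proof.* We use three kinds of arcs. A *heavy* arc has fixed weight 2 and a *light* arc has fixed weight 1. A *priced* arc has weight 1, bounds $[1,2]$, and a stated cost for being raised to 2. The set $F_0$ will consist of at least $k$ heavy arcs. The task is then to raise priced arcs so that the set $H$ of arcs of weight 2 is a $k$-transversal.

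In both constructions there is one arc of price $d+1$ for each index $i$, and one arc of price 1 for each $\omega\in\Omega$. Let $S$ and $R$ be the sets of indices and elements whose arcs are raised. Put $\delta=1$ if $\bigcup_{i\in S}A_i\subseteq R$, and $\delta=0$ otherwise.

*Two paths.* Take vertices $r=a_0,a_1,\dots,a_m$, $b_1,\dots,b_m$, the elements of $\Omega$, and $r'$. Add the following arcs.

- For each $i$: a heavy arc $a_{i-1}a_i$, a light arc $a_{i-1}b_i$, and an arc $b_ia_i$ of price $d+1$.
- For each $i$: a *side path* of $m-i+1$ heavy arcs from $b_i$ through new vertices, and light arcs from its end to every $\omega\in A_i$.
- For each $\omega$: an arc $\omega r'$ of price 1.
- Two parallel arcs $a_mr'$, one heavy and one light.

Consider two arc-disjoint paths from $r$ to $r'$. If neither takes a side path, they use all three arcs of every segment and both arcs $a_mr'$. They then contain $m+|S|+1$ arcs of $H$.

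Otherwise let $i$ be the first index at which a side path is taken, and let that path end through $\omega\in A_i$. Up to $a_{i-1}$ the two paths contain $i-1+|S\cap[1,i-1]|$ arcs of $H$. The leaving path contains $m-i+1+\chi_R(\omega)$ further ones. The other path must use the heavy arc $a_{i-1}a_i$.

From $a_i$ onwards, this other path contains at least $|S\cap[i+1,m]|$ arcs of $H$. Indeed, crossing a segment $j\in S$ requires one, and the side path at $j$ has at least $|S\cap[j,m]|$. The bound is attained by passing through all remaining $b_j,a_j$ and the light arc $a_mr'$. The least total for given $i$ and $\omega$ is therefore
$$m+1+|S\setminus\{i\}|+\chi_R(\omega).$$
This equals $m+|S|$ if $i\in S$ and $\omega\notin R$, and is larger otherwise. Hence $\tau(H)=m+|S|+\delta$.

Put $k:=m+q+1$. Add two new paths from $r$ to $r'$ with $k$ heavy arcs each, and let $F_0$ be their union. A 2-path using a new path already has $k$ arcs in $H$, so it imposes no condition. The digraph is acyclic.

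*One arborescence.* Take vertices $r,a,b_1,\dots,b_m$ and the elements of $\Omega$. Let $F_0$ consist of heavy arcs from $r$ to all other vertices. Add arcs $ab_i$ of price $d+1$, light arcs $b_i\omega$ for $\omega\in A_i$, and arcs $\omega a$ of price 1.

Now $\tau(H)$ is the number of strong components of $G-r-H$ without entering arcs. Each of them must be entered by an arc of $H$, and one arc from $r$ to each suffices. Every $b_i$ with $i\in S$ is such a component. Any other one contains $a$, and it exists exactly when no $b_i$ with $i\in S$ reaches $a$. Hence $\tau(H)=|S|+\delta$. Put $k:=q+1$.

In both cases $H$ is a $k$-transversal exactly when $|S|+\delta\ge q+1$, and taking $S=R=\emptyset$ shows that $\Delta=q$. The cost is $(d+1)|S|+|R|$. A feasible choice costs at most $q(d+1)+d$ exactly when $|S|=q$, $\delta=1$ and $|R|\le d$. $\square$

**Corollary 3.** *In both cases of Theorem 2 the problem is strongly NP-hard. For any computable $f$, it has no $(1+\varepsilon)$-approximation in time $f(1/\varepsilon)n^{O(1)}$ unless FPT = W[1], and no exact algorithm in time $f(\Delta)n^{o(\Delta)}$ unless the Exponential Time Hypothesis (ETH) fails.*

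*Proof.* Finding a clique of size $\kappa$ in a graph on $\nu$ vertices is NP-hard and W[1]-hard, and under ETH it cannot be done in time $f(\kappa)\nu^{o(\kappa)}$ [22].

First let the sets be the edges of the graph, with $q=\binom\kappa2$ and $d=\kappa$. Then (MU) is the clique problem and $q(d+1)+d\le\kappa^3$. An approximation with $\varepsilon<\kappa^{-3}$ decides it, which proves the first two claims.

Next take for each vertex its set of incident edges, padded with private elements to size $\nu$. With $q=\kappa$ and $d=\kappa\nu-\binom\kappa2$ we again obtain the clique problem, now with $\Delta=\kappa$. $\square$

## 3. AN APPROXIMATION SCHEME AND AN EXACT ALGORITHM

By Theorem 1 it suffices to find $k$-transversals for costs $c=c_t^+$. Paths reduce to arborescences as follows. Add $\ell$ parallel arcs of infinite cost from $r'$ to every vertex other than $r,r'$. Every $\ell$-path extends by new arcs to an $\ell$-arborescence, and every $\ell$-arborescence contains an $\ell$-path of old arcs. So $\tau(H)$ is unchanged for sets $H$ of old arcs.

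From now on $\mathcal F$ is the family of $\ell$-arborescences. We write $x^+=\max\{x,0\}$ and use four published results.

**(A)** The $\ell$-arborescences are the common bases of two matroids $M_1,M_2$ on $E$ with polynomial independence tests. In particular, one of minimum weight can be found in polynomial time [23, Section 53.8].

**(B)** For rational $x\ge0$ there are a laminar family $\mathcal L$ of nonempty subsets of $V\setminus\{r\}$ and numbers $\eta_X>0$ such that
$$\min_{F\in\mathcal F}x(F)=\ell\sum_{X\in\mathcal L}\eta_X-\sum_{e\in E}(a_e-x_e)^+,\qquad a_e:=\sum_{X\in\mathcal L:\ e\text{ enters }X}\eta_X.\tag{1}$$
This is the uncrossed dual of [23, Corollary 53.6a]. It is computable in polynomial time by the ellipsoid method [24], using the standard secondary objective $\min\sum\eta_X|X||V\setminus X|$ to obtain laminarity.

**(C)** If a common base $B$ minimizes $x$, then $x=p-q$ for some $p,q\in\mathbb R^E$ such that $B$ is a $p$-minimum base of $M_1$ and a $q$-maximum base of $M_2$ [19].

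**(D)** Let a lattice of subsets of a $g$-element set be given by implications between elements, and let $\mu$ be a prime. An integer-valued submodular function can be minimized over the members whose cardinality has a given residue modulo $\mu$ in time $g^{2\mu+O(1)}$ [20, Theorem 1.1].

By (A) we can test whether the arcs of finite cost form a $k$-transversal. If they do, we replace $\infty$ by a number larger than twice the sum of the finite costs. No solution within a factor 2 of the optimum uses such an arc. Thus we assume that $c$ is finite, and we denote the least cost of a $k$-transversal by OPT.

### 3.1. Properties of the Linear Relaxation

Consider
$$L:=\min\{c\cdot x:\ x(F)\ge k\ \ (F\in\mathcal F),\ \ 0\le x\le1\}.$$
Its dual maximizes $k\sum_Fy_F-\sum_eu_e$ subject to $\sum_{F\ni e}y_F-u_e\le c_e$ and $y,u\ge0$. By (A) and [24], we can compute optimal solutions $x$ and $(y,u)$ in polynomial time, with polynomially many nonzero $y_F$. Put
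$$\lambda:=\sum_Fy_F.$$
If $L=0$, the support of $x$ is a $k$-transversal of cost zero. So assume $L>0$, which implies $\lambda>0$.

**Proposition 4.** *Every $H\subseteq E$ satisfies*
$$c(H)\ \ge\ L+\sum_Fy_F(|H\cap F|-k)\ \ge\ L+\lambda(\tau(H)-k).\tag{2}$$
*In particular, $L\le\lambda\Delta$.*

*Proof.* Summing the dual constraints over $H$ gives $c(H)\ge\sum_Fy_F|H\cap F|-\sum_{e\in E}u_e$, and $\sum_eu_e=k\lambda-L$. For the last claim let $H$ be the set of arcs of cost zero. $\square$

Let $\mathcal S$ be a multiset of nonempty subsets of $V\setminus\{r\}$, and let $m_e(\mathcal S)$ count its members entered by $e$. For $U\subseteq E$ define
$$H_U(\mathcal S):=\{e\in U:m_e(\mathcal S)\ge1\},\qquad C_U(\mathcal S):=c(H_U(\mathcal S)),$$
$$N_U(\mathcal S):=\ell|\mathcal S|-\sum_e\big(m_e(\mathcal S)-\chi_U(e)\big)^+=\ell|\mathcal S|-\sum_em_e(\mathcal S)+|H_U(\mathcal S)|.$$
Each $F\in\mathcal F$ enters each member at least $\ell$ times, so
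$$\ell|\mathcal S|\le\sum_{e\in F}m_e(\mathcal S)\le|F\cap H_U(\mathcal S)|+\sum_{e\in E}\big(m_e(\mathcal S)-\chi_U(e)\big)^+.$$
Together with (2), this gives
$$\tau(H_U(\mathcal S))\ge N_U(\mathcal S),\qquad C_U(\mathcal S)\ge L+\lambda(N_U(\mathcal S)-k).\tag{3}$$
We call $\mathcal S$ *tight* for $U$ if the second inequality is an equality. Put $U_0:=\{e:c_e<\lambda\}$ and $U_1:=\{e:c_e\le\lambda\}$.

**Proposition 5.** *In polynomial time one finds either a $k$-transversal of cost $L$, or families $P,Q$ and a rooted forest on their disjoint union with the following properties.*

*(a) $P$ and $Q$ are tight for $U_0$, and $N_{U_0}(P)\le k<N_{U_0}(Q)$.*

*(b) Every edge of the forest joins a node of $P$ to a node of $Q$.*

*(c) For every arc $e$, the nodes entered by $e$ form a possibly empty path $\pi_e$ that runs from a top node down to a descendant.*

*Proof.* Apply (B) to $x$, so that the right side of (1) is at least $k$. We may assume $\eta_X\le1$ for all $X$. Indeed, at least $\ell$ arcs enter $X$ and $x\le1$, so lowering a larger $\eta_X$ to 1 does not decrease that side.

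Assign to $X\in\mathcal L$ the interval
$$J_X:=\Big[\sum_{Y\in\mathcal L,\,Y\supsetneq X}\eta_Y,\ \sum_{Y\in\mathcal L,\,Y\supseteq X}\eta_Y\Big),$$
and for $\theta\in[0,1)$ let $\mathcal S_\theta:=\{X\in\mathcal L:J_X\cap(\theta+\mathbb Z)\ne\emptyset\}$. There are $O(|\mathcal L|)$ different families $\mathcal S_\theta$, and each occurs with positive probability when $\theta$ is uniform.

The members entered by an arc $e$ are consecutive in the chain of members containing its head. Their intervals therefore tile an interval of length $a_e$. Hence $m_e(\mathcal S_\theta)$ has mean $a_e$ and is positive with probability $b_e:=\min\{1,a_e\}$.

Put $x'_e:=\min\{x_e,a_e\}\le b_e$ and $\Gamma:=\ell\sum\eta_X-\sum a_e$. Then (1) gives $\Gamma\ge k-x'(E)$, and the mean of $N_U(\mathcal S_\theta)$ is $\Gamma+b(U)$. For $U_0\subseteq U\subseteq U_1$ we obtain from (3)
$$
\begin{aligned}
L&\le\mathbb E\big[C_U(\mathcal S_\theta)-\lambda(N_U(\mathcal S_\theta)-k)\big]=\sum_{e\in U}(c_e-\lambda)b_e+\lambda(k-\Gamma)\\
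&\le\sum_{e\in E}(c_e-\lambda)x'_e+\lambda x'(E)=c\cdot x'\le L.
\end{aligned}
$$
Equality holds throughout, so every $\mathcal S_\theta$ is tight for every such $U$. It also follows that $\Gamma=k-x'(E)$, that $x'=b$ on $U_0$, and that $x'=0$ outside $U_1$. Consequently $\Gamma+b(U_0)\le k\le\Gamma+b(U_1)$. We can thus choose $P=\mathcal S_{\theta}$ and $Q=\mathcal S_{\theta'}$ with
$$N_{U_0}(P)\le k\le N_{U_1}(Q).$$

Suppose $N_{U_0}(Q)\le k$. Enlarge $U$ from $U_0$ to $U_1$ one arc at a time. The integer $N_U(Q)$ grows by at most one per step, so it takes the value $k$. Then $H_U(Q)$ is a $k$-transversal of cost $L$.

Otherwise (a) holds and $\theta\ne\theta'$. Label each $X\in P$ by the point of $\theta+\mathbb Z$ in $J_X$, and each $X\in Q$ by the point of $\theta'+\mathbb Z$ in $J_X$. For a node $X$ with label $\xi$, let $\xi'$ be the largest point of the two progressions below $\xi$. If $\xi'<0$, the node is a root. Otherwise exactly one $Y\supseteq X$ in $\mathcal L$ has $\xi'\in J_Y$, and we take $Y$ with label $\xi'$ as the parent. The progressions alternate, which gives (b). The tiling above gives (c). $\square$

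We shall use $Q$ on one part of the forest and $P$ on the rest. The next statement provides a part of nearly prescribed weight with a small boundary. The weights may be negative.

**Proposition 6.** *Let the nodes of a rooted forest have weights $\sigma(v)\le\ell$ with sum at least $T\ge2\ell$. In polynomial time one finds node sets $Z\subseteq W$ such that*
$$T-2\ell<\sigma(W)\le T,\qquad|Z|\le\log_2(T/\ell),$$
*and every edge between $W$ and its complement has an end in $Z$.*

*Proof.* Start with $W=Z=\emptyset$. Put $T':=T-\sigma(W)$, so that the forest remaining outside $W$ has weight at least $T'$. While $T'\ge2\ell$, we move into $W$ a piece of this forest with weight in $(T'/2,T']$.

If some node together with its descendants weighs more than $T'/2$, take a lowest such node $v$ and put it into $Z$. Starting from $\{v\}$, add the subtrees of its children one at a time until the weight exceeds $T'/2$. The node $v$ and each of these subtrees weigh at most $T'/2$, so the piece weighs at most $T'$. If there is no such node, add whole components in the same way.

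Every edge from the piece to the remaining forest is incident with $v$ in the first case, and there is no such edge in the second. Each round at least halves $T'$ and keeps it nonnegative. Round $j$ is thus performed only if $T/2^{j-1}\ge2\ell$. $\square$

### 3.2. Solution Approach

The algorithm has two steps, both governed by
$$s:=\max\Big\{1,\frac{L}{\ell\lambda}\Big\}.$$

**Step 1: Round the relaxation.**

Apply Proposition 5. A transversal of cost $L$ is optimal, so suppose that $P$, $Q$ and the forest are returned. We fix $U=U_0$, omit this subscript, and regard sets of nodes as multisets of vertex sets. Write $z_e(\mathcal S):=(m_e(\mathcal S)-\chi_U(e))^+$, so that $N(\mathcal S)=\ell|\mathcal S|-\sum_ez_e(\mathcal S)$.

Call an arc *critical* if $z_e(P)\ne z_e(Q)$. We claim that
$$\text{every node lies on }\pi_e\text{ for at most }2\ell\text{ critical arcs }e.\tag{4}$$
Let $R\in\{P,Q\}$. A member of $R$ is entered by at most $\ell$ arcs with $z_e(R)>0$. Otherwise deleting it would increase $N(R)$ without increasing $C(R)$, which contradicts (3) because $R$ is tight.

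Now let $e$ be critical. As $\pi_e$ alternates, both of its ends belong to one class $R$. The value $z_e(R)$ exceeds the value for the other class by exactly one, so it is positive. If $v\in\pi_e$, then either $v\in R$, or the parent of $v$ lies in $\pi_e\cap R$. Each alternative accounts for at most $\ell$ arcs, which proves (4).

Give each node the weight
$$\sigma(v):=\pm\ell-\sum_{e:\ v\text{ is the top of }\pi_e}\big(z_e(Q)-z_e(P)\big),$$
with the plus sign for $v\in Q$ and the minus sign for $v\in P$. The weights sum to $N(Q)-N(P)$. For $v\in Q$ every summand is 0 or 1. For $v\in P$ every summand is 0 or $-1$, and at most $2\ell$ are nonzero. Thus $\sigma(v)\le\ell$. Set
$$D:=k-N(P),\qquad h:=\lceil\log_2s\rceil+4,\qquad T:=D+\ell(3h+2).$$
Since $0\le C(P)=L-\lambda D$, we have $0\le D\le\ell s$. Hence $T/\ell\le s+3h+2\le2^h$.

If $N(Q)-N(P)<T$, we return the $k$-transversal $H(Q)$. Its cost is $L+\lambda(N(Q)-k)\le L+\ell\lambda(3h+2)$.

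Otherwise Proposition 6 gives $Z\subseteq W$ with $|Z|\le h$. Form the two node sets
$$I:=\big(Q\cap(W\setminus Z)\big)\cup(P\setminus W),\qquad I':=\big(P\cap(W\setminus Z)\big)\cup(Q\setminus W).$$
They are disjoint, and neither contains two adjacent nodes. We show that
$$N(I)\ge N(P)+\sigma(W)-3\ell h,\qquad N(I')\ge N(Q)-\sigma(W)-3\ell h.\tag{5}$$

Let $R_e:=Q$ if $\pi_e$ has its top in $W$, and $R_e:=P$ otherwise. By the definitions of $\sigma$ and $I$,
$$N(P)+\sigma(W)=\ell\big(|I|+|Q\cap Z|\big)-\sum_ez_e(R_e).$$
If $\pi_e$ avoids $Z$, it lies entirely inside or entirely outside $W$, and then $z_e(I)=z_e(R_e)$. For every arc, $I$ contains at most $\lceil|\pi_e|/2\rceil=\max\{m_e(P),m_e(Q)\}$ nodes of $\pi_e$. Hence $z_e(I)\le\max\{z_e(P),z_e(Q)\}$.

It follows that $z_e(I)$ can exceed $z_e(R_e)$ only if $e$ is critical and $\pi_e$ meets $Z$, and then only by one. By (4) there are at most $2\ell h$ such arcs. Since $|Q\cap Z|\le h$, the first inequality of (5) follows. The second follows by exchanging $P$ and $Q$, which changes the sign of $\sigma$.

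By (5), $N(I)\ge N(P)+T-2\ell-3\ell h=k$. So $H(I)$ is a $k$-transversal, and we return it.

To bound its cost, note that an arc of $U$ is counted exactly $\min\{|\pi_e|,2\}$ times in $C(P)+C(Q)$, and at most that often in $C(I)+C(I')$. We now use the tightness of $P$ and $Q$, and apply (3) and (5) to $I'$:
$$C(I)\le C(P)+C(Q)-C(I')\le L+\lambda\big(\sigma(W)-D+3\ell h\big)\le L+\ell\lambda(6h+2).$$
As $h\le\log_2s+5$, we have proved the following.

**Proposition 7.** *Step 1 finds in polynomial time a $k$-transversal of cost at most $L+\ell\lambda(32+6\log_2s)$.*

**Step 2: Solve the problem exactly when $\lambda$ is large.**

Let a positive integer $\rho$ with $\mathrm{OPT}\le\rho\lambda$ be given. We assume $\rho<n$, since otherwise all subsets of $E$ can be examined in time $n^{O(\rho)}$.

For bases $B_1$ of $M_1$ and $B_2$ of $M_2$, let $\Lambda(B_1,B_2)$ be the set of pairs $p,q\in\{0,\dots,2n\}^E$ that satisfy

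- $0\le p_e-q_e\le1$ for all $e$;
- $p_e\le p_f$ whenever $e\in B_1$, $f\notin B_1$ and $B_1-e+f$ is a base of $M_1$;
- $q_e\ge q_f$ whenever $e\in B_2$, $f\notin B_2$ and $B_2-e+f$ is a base of $M_2$.

The last two conditions say that $B_1$ is $p$-minimum and $B_2$ is $q$-maximum. With such a pair we associate
$$H:=\{e:p_e-q_e=1\},\qquad\nu:=p(B_1)-q(B_2).$$
Every $F\in\mathcal F$ has $|H\cap F|=p(F)-q(F)\ge\nu$. Thus $\tau(H)\ge\nu$.

We list all $(B_1,B_2)$ for which some $F$ with $y_F>0$ satisfies $|B_1\setminus F|\le\rho$ and $|B_2\setminus F|\le\rho$. The list has $n^{O(\rho)}$ entries. We claim that for one entry, $\Lambda(B_1,B_2)$ contains a pair with $\nu=k$ and $c(H)=\mathrm{OPT}$.

Let $H^*$ be an inclusionwise minimal optimal $k$-transversal. Then $\tau(H^*)=k$, so some $B\in\mathcal F$ has $|H^*\cap B|=k$. By (C), the system formed by $p-q=\chi_{H^*}$ and the exchange inequalities for $B_1=B_2=B$ has a real solution. It consists of difference constraints in $2n$ variables with right sides in $\{0,\pm1\}$. Shortest-path potentials, shifted by a constant, give a solution $p,q$ with entries in $\{0,\dots,2n\}$.

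By (2), some $F$ with $y_F>0$ has $|H^*\cap F|-k\le\rho$. In other words,
$$\big(p(F)-p(B)\big)+\big(q(B)-q(F)\big)\le\rho,$$
where both terms are nonnegative integers. A base of a matroid that is not optimal can be improved by a single exchange, and here each improvement is at least one. So at most $\rho$ exchanges lead from $F$ to a $p$-minimum base $B_1$, and likewise to a $q$-maximum base $B_2$. Then $(p,q)\in\Lambda(B_1,B_2)$, with $H=H^*$ and $\nu=p(B)-q(B)=k$. This proves the claim.

It remains to impose $\nu=k$. Choose a prime $\mu$ with $2\rho<\mu\le4\rho$. For every listed entry solve
$$\min\Big\{c(H)-\frac\lambda2(\nu-k):\ (p,q)\in\Lambda(B_1,B_2),\ \ \nu\equiv k\pmod\mu\Big\}.\tag{6}$$
A feasible pair falls into one of three cases.

- If $\nu\le k-\mu$, its value is at least $\lambda\mu/2>\mathrm{OPT}$, because $c(H)\ge0$.
- If $\nu\ge k+\mu$, then (2) gives $c(H)\ge\lambda(\nu-k)$. Its value is again at least $\lambda\mu/2>\mathrm{OPT}$.
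- If $\nu=k$, then $H$ is a $k$-transversal and the value is $c(H)$.

By the claim, the best solution over the whole list is an optimal $k$-transversal.

To solve (6), represent each variable $v$ among the $p_e,q_e$ by the elements $(v,i)$, $1\le i\le2n$, where choosing $(v,i)$ means $v\ge i$. Monotonicity in $i$ and all constraints of $\Lambda(B_1,B_2)$ are implications between these elements. They therefore define a lattice. The objective is modular up to a constant and can be scaled to integers.

Each element has coefficient $0$, $1$ or $-1$ in $\nu$. Replace it by $\mu$, $1$ or $\mu-1$ copies, respectively, that imply one another, and let one copy carry its objective coefficient. The cardinality of a lattice member is then congruent to $\nu$ modulo $\mu$. The ground set has at most $4n^2\mu\le16n^3$ elements, so (D) applies and gives the next result.

**Proposition 8.** *Given a positive integer $\rho$ with $\mathrm{OPT}\le\rho\lambda$, Step 2 finds an optimal $k$-transversal in time $n^{O(\rho)}$.*

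The two steps together give the main result.

**Theorem 9.** *Let $\mathcal F$ be the family of $\ell$-paths or of $\ell$-arborescences of a digraph with $n$ arcs, and let $k$ be part of the input. Feasibility of the inverse $k$-max problem i)–iii) can be decided in polynomial time. For a feasible instance one can find*

*(a) for any $0<\varepsilon\le1$, a modification of cost at most $1+\varepsilon$ times the optimum, in time $n^{O(\ell\varepsilon^{-1}\log(2/\varepsilon))}$;*

*(b) an optimal modification, in time $n^{O(\ell+\Delta)}$.*

*Proof.* By Theorem 1 and the reductions at the start of this section, which include the feasibility test, it suffices to treat one transversal problem. Let $H_1$ be the output of Step 1 and put $\rho:=\lceil c(H_1)/\lambda\rceil$. Then $\mathrm{OPT}\le\rho\lambda$, and Proposition 7 gives
$$\rho\le1+\ell(s+32+6\log_2s)=O(\ell s).$$

For (a), return $H_1$ if $c(H_1)\le(1+\varepsilon)L$. Otherwise Proposition 7 shows that $s=1$ or $\varepsilon s<32+6\log_2s$. In either case $s=O(\varepsilon^{-1}\log(2/\varepsilon))$, and Step 2 finds an optimal transversal within the stated time.

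For (b), Proposition 4 gives $\ell s\le\max\{\ell,\Delta\}$, and we always perform Step 2. $\square$

**Example 10.** *Let $\ell=1$ and $k=2$. Let the arborescence $F_0$ consist of the arcs $rv_1,rv_2,rv_3$ of fixed weight 2. The arcs of the directed triangle $v_1v_2v_3$ have weight 1 and can be raised to 2 at cost 1 each. Only $t=2$ is feasible.*

**Step 1:** *The relaxation puts $x=1/2$ on the triangle, and $L=\lambda=3/2$. We get $P=\{\{v_1,v_2,v_3\}\}$ with $(N,C)=(1,0)$, and $Q=\{\{v_1\},\{v_2\},\{v_3\}\}$ with $(N,C)=(3,3)$. The step returns $H(Q)$, of cost 3.*

**Step 2:** *With $\rho=2$ and $\mu=5$, problem (6) yields the optimal cost 2, attained by raising two arcs of the triangle.*

### 3.3. Related Situations

**Undirected and vertex-disjoint paths**

Theorem 1 holds for every family, so only the transversal problem has to be transformed. Replace an undirected edge $uv$ by an arc $zz'$ of the same cost between two new vertices, together with arcs $uz,vz,z'u,z'v$ of infinite cost. To make paths internally vertex-disjoint, split each original inner vertex into an entry and an exit joined by one arc of infinite cost. Neither operation changes $\tau$ on sets of original elements.

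**Corollary 11.** *Theorem 9 also holds for $\ell$ edge-disjoint or internally vertex-disjoint paths between two given vertices of a directed or undirected graph.*

**A single path and spanning trees**

For one path, the arcs entering the sets $\{v:\operatorname{dist}_{\chi_H}(r,v)\ge j\}$, $j=1,\dots,k$, form $k$ disjoint cuts inside any $k$-transversal $H$. Conversely, the union of $k$ disjoint cuts separating $r'$ from $r$ is a $k$-transversal. Theorem 1 and [10] therefore solve the inverse problem in polynomial time. By Corollary 3, hardness begins at two paths.

For spanning trees of a connected undirected graph, $H$ is a $k$-transversal exactly when deleting it leaves at least $k+1$ components. Theorem 1 and [11] give a 2-approximation. Conversely, a minimum $(k+1)$-cut instance becomes an inverse instance if we make its edges priced and add a spanning tree $F_0$ of heavy edges. By [12], no constant ratio below 2 is possible under the Small Set Expansion Hypothesis unless P = NP. Under these assumptions, Theorem 9(a) has no analogue for undirected spanning trees.

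## 4. CONCLUSIONS

We studied the inverse $k$-max problem on exponentially large families of network solutions. For any fixed number of disjoint paths or arborescences it has a polynomial-time approximation scheme, and it is polynomially solvable when the violation $\Delta$ is also bounded. Under standard assumptions, the scheme cannot be made efficient and the linear dependence of the exponent on $\Delta$ is necessary, already for two paths.

Some dependence on $\ell$ is to be expected, since the case $k=1$ contains the $\ell$-route cut problem; see [25] for its hardness. Whether the factor $\ell\log(2/\varepsilon)$ in the exponent of the scheme can be reduced is not settled here. Another direction is the inverse problem for ordered median objectives that involve several ranks at once.
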